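# THE EXACT ORDER OF THE ERROR IN ONLINE QUANTIFICATION OF INPUT UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When input data arrive in a stream, simulation outputs can be reused by repeatedly reweighting and resampling one set of parameter values. Zhou and Liu (2018) bound the error of this method by a quantity that at least doubles with every observation. In this paper we determine the error up to absolute constants. It is given by the solution of one scalar equation in the past posterior densities. The upper bound holds for every data sequence, and the lower bound holds on average over data generated by the model. Both apply at every time and every sample size, in every model with a positive likelihood and a nonatomic prior. We also obtain a necessary and sufficient condition for convergence, and show that in the long run no restarting rule saves more than a constant factor over simulating afresh.

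## 1 INTRODUCTION

The distributions that drive a stochastic simulation are fitted to finitely many observations, so its output carries input uncertainty. A Bayesian analyst measures this uncertainty by simulating at parameter values drawn from the posterior (Chick 2001; Xie et al. 2014). With streaming data the posterior keeps changing, and new simulations at every stage are expensive. Zhou and Liu (2018) therefore proposed Importance Sampling Resampling with Restarting (ISRR), which reweights and resamples $M$ simulated parameter values whenever an observation arrives. Their main theorem bounds the error after $t$ stages without a restart by $c_t/\sqrt M$, where $c_t\ge 2^{t+1}-1$. They remark that the sample number needed for a given accuracy is hard to identify, and that a bound uniform in time is unlikely.

Earlier work on this question falls into three groups. The first concerns particle filters. Recursive bounds such as those of Crisan and Doucet (2002) grow exponentially in time. Long-horizon bounds rest on a forgetting property (Del Moral 2004; Del Moral and Gerber 2026), which a static parameter lacks. The second group treats a static parameter asymptotically. Chopin (2004) computes the limiting variance as $M\to\infty$ at fixed $t$, and finds polynomial growth in regular models. Liu and Zhou (2019) prove asymptotic rates for a different method, which draws new parameter values at every stage. The third group gives sharp results for a single importance sampling step. Chatterjee and Diaconis (2018) locate the required sample size, and Block and Shetty (2026) characterize the cost of estimating a normalizing constant by a truncated mean of the weights. González et al. (2026) determine when the error averaged over the data has order $M^{-1/2}$. These results do not determine the finite-sample error under repeated resampling.

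In this paper we determine that error. Let $e_t$ be the error studied by Zhou and Liu, let $\pi_s$ be the posterior at stage $s$, and let $\varepsilon_t$ solve

$$\varepsilon=\int\min\Big\{1,\ \frac1{M\varepsilon}\sum_{s=0}^t\frac{d\pi_t}{d\pi_s}\Big\}\,d\pi_t .$$

Theorem 1 shows that $e_t\le5\varepsilon_t$ for all data, and that

$$\tfrac1{440}\,\mathbb E\varepsilon_t\le\mathbb Ee_t\le5\,\mathbb E\varepsilon_t$$

when the data are generated by the Bayesian model. The lower bound holds for each model separately, with no smoothness, moment or forgetting condition. One consequence is that the mean error is at least of order $\min\{1,\sqrt{t/M}\}$ in every model, which settles the question of a uniform bound.

Several of our tools have precedents. Grouping samples by their initial ancestor follows Chan and Lai (2013) and Lee and Whiteley (2018). Our second-moment calculation is a static case of the expansion of Cérou et al. (2011). For one importance sampling step, the equation above is the integrated coverage condition of Block and Shetty (2026), which is related to the $K$-function of Klass (1980). Our survival estimate is modeled on those for branching processes in varying environments (Agresti 1975; Kersting 2020). The main new work is the lower bound. It requires a survival estimate for families that compete with one another, and an argument showing that an error, once made, persists.

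## 2 ERROR OF ONLINE QUANTIFICATION FOR PARAMETRIC INPUT MODELS

Let the input distribution have a jointly measurable density $p(\cdot|\theta)$, where $\theta$ lies in a Borel set $\Theta\subseteq\mathbb R^d$. Write $\langle\pi,\phi\rangle\triangleq\int\phi\,d\pi$, and let $\|\phi\|$ be the supremum norm. Given a prior $\pi_0$ and data $\xi_1,\xi_2,\ldots$, put

$$l_t\triangleq p(\xi_{t+1}|\cdot),\qquad \pi_{t+1}\triangleq\frac{l_t\,\pi_t}{\langle\pi_t,l_t\rangle},\qquad \rho_t\triangleq\frac{d\pi_t}{d\pi_0}=\prod_{s<t}\frac{l_s}{\langle\pi_s,l_s\rangle}.$$

The performance measure $H(\theta)$ is the mean simulation output at $\theta$. Under $\pi_t$ it has law $g_t$ and c.d.f. $G_t$, whose quantiles give the credible intervals of interest.

We use $P$ and $E$ for the randomness of the algorithm with the data held fixed. We use $\mathbb P$ and $\mathbb E$ when, in addition, $\theta^c\sim\pi_0$ and the data are i.i.d. from $p(\cdot|\theta^c)$.

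### 2.1 Main Idea and Algorithm

The theorem of Zhou and Liu concerns ISRR between two restarts, and so does ours. Restarts are treated in Section 2.3. We allow a different sample number $M_t$ at each stage.

**Importance sampling and resampling between restarts**

- At stage $0$, draw $\theta^1,\ldots,\theta^{M_0}$ i.i.d. from $\pi_0$ and set $x_0^i=1/M_0$. Let $\hat H^i$ be the average of $N$ independent simulation outputs at $\theta^i$.
- At stage $t\ge1$, carry out the following steps.
  1. **Importance sampling**: set $w_t^i\propto x_{t-1}^i\,l_{t-1}(\theta^i)$, with $\sum_iw_t^i=1$.
  2. **Resampling**: draw $M_t$ indices independently from $w_t$, and let $x_t^i$ be the fraction equal to $i$.
  3. **Quantification**: report $\hat\pi_t\triangleq\sum_ix_t^i\delta_{\theta^i}$ and the quantiles of $\tilde g_t\triangleq\sum_ix_t^i\delta_{\hat H^i}$.

ISRR has $M_t\equiv M$. For $t\ge1$ we also allow $M_t=\infty$, meaning that $x_t=w_t$ and $1/M_t=0$. Our results therefore cover the weighted estimate before resampling as well.

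The idea is to follow the family of copies of each initial sample. A single draw at stage $s$ has mass $1/M_s$, and later data multiply this mass by about $\rho_t/\rho_s$. This suggests that a family at $\theta$ that is still alive at stage $t$ has mass of order

$$W_t(\theta)\triangleq\sum_{s=0}^t\frac{\rho_t(\theta)}{M_s\,\rho_s(\theta)}.$$

Light families then contribute variance, while the posterior mass assigned to heavy families may be missed altogether. The two effects balance at the number $\varepsilon_t\in(0,1]$ defined by

$$\langle\pi_t,f_t\rangle=\varepsilon_t,\qquad f_t\triangleq\min\{1,W_t/\varepsilon_t\}.\tag{1}$$

This number exists and is unique, because $\langle\pi_t,\min\{1,W_t/\varepsilon\}\rangle$ is continuous and nonincreasing in $\varepsilon$, and tends to $1$ as $\varepsilon\downarrow0$.

### 2.2 Two-Sided Error Bounds and Asymptotic Convergence

The error to be determined is

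$$e_t\triangleq\sup\big\{E|\langle\hat\pi_t-\pi_t,\phi\rangle|:\ \phi\text{ continuous},\ \|\phi\|\le1\big\}.$$

By approximation in $L^1(\pi_t+E\hat\pi_t)$, the supremum is the same over all Borel $\phi$ with $\|\phi\|\le1$. It is also the same over a fixed countable family, so $e_t$ is a measurable function of the data.

**Assumption 1**
(i) $0<p(\xi|\theta)<\infty$ for all $\xi$ and $\theta$, and $\langle\pi_t,l_t\rangle<\infty$ for all $t$.
(ii) The prior $\pi_0$ has no atoms.

The integrability in (i) holds automatically for $\mathbb P$-almost all data. Part (ii) is used only for lower bounds.

Let $\mathscr F_t$ be generated by the initial samples and $x_0,\ldots,x_t$. The set of survivors $S_t\triangleq\{i:x_t^i>0\}$ decreases with $t$. Define

$$Z_t\triangleq\prod_{s<t}\frac{\langle\hat\pi_s,l_s\rangle}{\langle\pi_s,l_s\rangle},\qquad Y_t^i\triangleq Z_tx_t^i,\qquad L_t^i\triangleq\frac{Y_t^i}{\rho_t(\theta^i)},\qquad U_t\triangleq Z_t\big(1-\max_iw_t^i\big),$$

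with $Z_0=U_0=1$. Thus $U_t$ is the unnormalized mass outside the largest family. For $t\ge1$, both $Z_t$ and $U_t$ are $\mathscr F_{t-1}$-measurable, and

$$Z_tw_t^i=\rho_t(\theta^i)L_{t-1}^i.\tag{2}$$

Since $E[x_t^i|\mathscr F_{t-1}]=w_t^i$, each $L^i$ is a martingale, started at $1/M_0$.

Our first lemma controls the unnormalized measure $Z_t\hat\pi_t$. Its treatment of distinct families is as in Lee and Whiteley (2018).

**Lemma 1** Under Assumption 1(i), every bounded Borel $\phi$ satisfies $E\langle Z_t\hat\pi_t,\phi\rangle=\langle\pi_t,\phi\rangle$ and

$$\operatorname{Var}\langle Z_t\hat\pi_t,\phi\rangle\le E\sum_i(Y_t^i)^2\phi(\theta^i)^2\le\langle\pi_t,W_t\phi^2\rangle.$$

*Proof.* The mean follows from $E[Y_t^i|\mathscr F_0]=\rho_t(\theta^i)/M_0$. By (2) and the multinomial moments, for $s\ge1$ and $i\ne j$,

$$E[L_s^iL_s^j|\mathscr F_{s-1}]=\Big(1-\frac1{M_s}\Big)L_{s-1}^iL_{s-1}^j,$$

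$$\operatorname{Var}(L_s^i|\mathscr F_{s-1})=\sum_{k\ne i}\frac{\rho_s(\theta^k)}{M_s\rho_s(\theta^i)}L_{s-1}^iL_{s-1}^k.$$

The first identity gives $E[L_t^iL_t^j|\mathscr F_0]=M_0^{-2}\prod_{s=1}^t(1-1/M_s)$. Hence the terms with $i\ne j$ in $E\langle Z_t\hat\pi_t,\phi\rangle^2$ add up to $\langle\pi_t,\phi\rangle^2\prod_{s=0}^t(1-1/M_s)$. This proves the first inequality.

In the second identity, use $E[L_{s-1}^iL_{s-1}^k|\mathscr F_0]\le M_0^{-2}$ and $E\rho_s(\theta^k)=1$. Summing over $s$ and adding $(L_0^i)^2$ gives

$$E[(L_t^i)^2|\theta^i]\le\frac1{M_0}\sum_{s=0}^t\frac1{M_s\rho_s(\theta^i)}.$$

Multiply by $\rho_t(\theta^i)^2\phi(\theta^i)^2$, integrate, and sum over $i$. □

Truncating at the level $\varepsilon_t$ removes the need for a finite variance.

**Lemma 2** Under Assumption 1(i), for $\|\phi\|\le1$,

$$E|\langle Z_t\hat\pi_t-\pi_t,\phi\rangle|\le\tfrac52\varepsilon_t,\qquad E(1-U_t)^+\le\tfrac52\varepsilon_t.$$

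*Proof.* Let $A=\{W_t\le\varepsilon_t\}$ and $b=\pi_t(A^c)/\varepsilon_t$. By (1), $b\in[0,1]$ and $\langle\pi_t,W_t1_A\rangle=\varepsilon_t^2(1-b)$. Apply the variance bound of Lemma 1 to $\phi1_A$, and the identity for the mean to $1_{A^c}$. The first expectation is then at most $\varepsilon_t(\sqrt{1-b}+2b)\le\frac52\varepsilon_t$.

For the second bound we may assume $t\ge1$. Taking $\phi=1$ and using $EZ_t=1$ gives $E(1-Z_t)^+\le\frac54\varepsilon_t$. By Jensen's inequality and Lemma 1,

$$E\max_iZ_tw_t^i\le E\max_iY_t^i\le\Big(E\sum_{\theta^i\in A}(Y_t^i)^2\Big)^{1/2}+E\sum_{\theta^i\notin A}Y_t^i\le\varepsilon_t(\sqrt{1-b}+b)\le\tfrac54\varepsilon_t.$$

Adding the last two estimates proves the claim. □

We turn to the lower bound. The next lemma is an analogue of the survival bound of Agresti (1975). Because the families compete, his deterministic sum is replaced by the random sum

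$$V_t^i\triangleq\sum_{s=0}^tv_s^i,\qquad v_s^i\triangleq\frac{U_s}{M_s\rho_s(\theta^i)}.$$

**Lemma 3** Under Assumption 1(i), for every $\mathscr F_0$-measurable $R>0$,

$$P(i\in S_t,\ V_t^i\ge R\,|\,\mathscr F_0)\le\frac2{M_0R}.$$

*Proof.* We drop the index $i$ from $L$, $v$ and $V$. For $y\ge0$, put $\Phi(y,r)=e^{-2y/r}$ if $r>0$, and $\Phi(y,0)=1\{y=0\}$. This function is nondecreasing in $r$. We claim that

$$E[\Phi(L_s,r)|\mathscr F_{s-1}]\ge\Phi(L_{s-1},r+v_s),\qquad s\ge1,\ r\ge0.\tag{3}$$

If $M_s=\infty$, the two sides are equal. Otherwise put $w=w_s^i$ and $b=Z_s/(M_s\rho_s(\theta^i))$. Given $\mathscr F_{s-1}$, the variable $L_s/b$ is Binomial$(M_s,w)$. Moreover, $L_{s-1}=bM_sw$ and $v_s\le b(1-w)$. The function $\psi(z)=-\log(1-w+we^{-z})$ vanishes at $0$, and for $z\ge0$,

$$\psi'(z)=\frac w{1+(1-w)(e^z-1)}\le\frac w{(1+(1-w)z/2)^2}.$$

Integration gives $\psi(z)\le wz/(1+(1-w)z/2)$. For $r>0$, the left side of (3) is therefore

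$$e^{-M_s\psi(2b/r)}\ge\exp\Big(-\frac{2L_{s-1}}{r+b(1-w)}\Big)\ge\Phi(L_{s-1},r+v_s).$$

Letting $r\downarrow0$ completes the proof of (3).

We may assume $M_0R>2$. For $s\ge1$, the variable $R_s=(R-V_s)^+$ is $\mathscr F_{s-1}$-measurable, and $R_s+v_s\ge R_{s-1}$. By (3), $\Phi(L_s,R_s)$ is a submartingale with values in $[0,1]$. At time $t$ it vanishes on the event in the lemma. Since $L_0=V_0=1/M_0$, that event has conditional probability at most

$$1-\Phi(L_0,R_0)=1-\exp\Big(-\frac2{M_0R-1}\Big)\le\frac2{M_0R},$$

where we used $1-e^{-z}\le z/(1+z/2)$. □

The next lemma shows that large weights force an error. It uses the standard device of random signs, which González et al. (2026) also apply to importance sampling.

**Lemma 4** Under Assumption 1, $E\|x_t\|_2\le\sqrt3\,e_t$, where $\|\cdot\|_2$ is the Euclidean norm. The same holds for the weights and the error of any random, finitely supported probability measure used in place of $\hat\pi_t$.

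*Proof.* Partition $\mathbb R^d$ into dyadic cubes $C$ of side $2^{-k}$, and let $\phi$ equal an independent uniform sign on each cube. By Khintchine's inequality, the average of $|\langle\hat\pi_t,\phi\rangle|$ over the signs is at least

$$\Big(\tfrac13\sum_C\hat\pi_t(C)^2\Big)^{1/2}\ge\|x_t\|_2/\sqrt3.$$

The average of $|\langle\pi_t,\phi\rangle|$ is at most $(\sum_C\pi_t(C)^2)^{1/2}$. Hence

$$E\|x_t\|_2/\sqrt3\le e_t+\Big(\sum_C\pi_t(C)^2\Big)^{1/2}.$$

The last term tends to $0$ as $k\to\infty$, because $\pi_t$ has no atoms. □

Now let

$$\zeta_s\triangleq P\Big(\min_{u\le s}U_u<\tfrac12\Big),\qquad\zeta_{-1}\triangleq0.$$

This is a function of $\xi_1,\ldots,\xi_s$, and it is nondecreasing in $s$. When $\zeta_{s-1}\le\frac12$, the test function $f_s$ of (1) yields a lower bound at stage $s$ and at every later stage.

**Lemma 5** Under Assumption 1, if $\zeta_{s-1}\le\frac12$, then $\langle\pi_t,f_s\rangle\le40\,e_t$ for all $t\ge s$.

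*Proof.* Put $W'=W_s-1/M_s$, and define

$$f'=\min\{1,W'/\varepsilon_s\},\qquad f''=\min\{1,1/(M_s\varepsilon_s)\}.$$

Then $\max\{f',f''\}\le f_s\le f'+f''$. By (1), $\langle\pi_s,f'\rangle\le\varepsilon_s$, and the constant $f''$ is at most $\varepsilon_s$. If $M_s<\infty$, then $|S_s|\le M_s$, and so $|S_s|(f'')^2\le f''/\varepsilon_s\le1$. If $M_s=\infty$, then $f''=0$.

Let $\Omega=\{U_u\ge\frac12\text{ for all }u<s\}$, so that $P(\Omega)\ge\frac12$. If $s\ge1$, then on $\Omega$ we have $V_{s-1}^i\ge W'(\theta^i)/(2\rho_s(\theta^i))$ for all $i$. Lemma 3 gives

$$E\Big[1_\Omega\sum_{i\in S_s}f'(\theta^i)^2\Big]\le4\Big\langle\pi_s,\frac{(f')^2}{W'}\Big\rangle\le\frac{4\langle\pi_s,f'\rangle}{\varepsilon_s}\le4.$$

If $s=0$, the left side is zero. By Markov's inequality, there is an event of probability at least $\frac14$ on which $\sum_{i\in S_s}f'(\theta^i)^2\le16$. On this event $(\sum_{i\in S_s}f_s(\theta^i)^2)^{1/2}\le4+1$. Since $S_t\subseteq S_s$, the Cauchy–Schwarz inequality gives, on the same event,

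$$\langle\pi_t,f_s\rangle\le|\langle\hat\pi_t-\pi_t,f_s\rangle|+5\|x_t\|_2.$$

Taking expectations and using Lemma 4, we get $\frac14\langle\pi_t,f_s\rangle\le(1+5\sqrt3)e_t\le10e_t$. □

We can now prove the main result. Two martingale properties of data generated by the model remove the condition on $\zeta$.

**Theorem 1** Let Assumption 1 hold. For every $t\ge0$ and all sample numbers:

(i) For every data sequence, $e_t\le5\varepsilon_t$.

(ii) On average over the data,
$$\tfrac1{440}\,\mathbb E\varepsilon_t\le\mathbb Ee_t\le5\,\mathbb E\varepsilon_t.$$

(iii) With $\mathbb P$-probability at least $1-10\,\mathbb E\varepsilon_t$,
$$\varepsilon_s/40\le e_s\le5\varepsilon_s\quad\text{for all }s\le t.$$

*Proof.* For $\|\phi\|\le1$,

$$|\langle\hat\pi_t-\pi_t,\phi\rangle|\le|\langle Z_t\hat\pi_t-\pi_t,\phi\rangle|+|Z_t-1|.$$

Lemma 2 thus gives (i), and with it all the upper bounds.

For the lower bounds we work under $\mathbb P$. For $s\ge1$, let $\mathscr H_s$ be generated by $\xi_1,\ldots,\xi_s$ and $\mathscr F_{s-1}$. Given $\xi_1,\ldots,\xi_s$, the samples up to stage $s$ are independent of $\theta^c$ and of later data. So, given $\mathscr H_s$ and $x_s$, the next observation has the predictive density $m_s=\int p(\cdot|\theta)\pi_s(d\theta)$. The ratio

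$$\frac{\rho_{s+1}(\theta^i)}{\rho_s(\theta^i)}=\frac{p(\xi_{s+1}|\theta^i)}{m_s(\xi_{s+1})}$$

therefore has conditional mean one. Together with (2), this gives

$$\mathbb E[Z_{s+1}w_{s+1}^i|\mathscr H_s]=\rho_s(\theta^i)\,\mathbb E[L_s^i|\mathscr H_s]=Z_sw_s^i.$$

Thus the vector $Z_sw_s$ is a martingale. The variable $X_s=(1-U_s)^+$ is its image under the convex function $y\mapsto(1-\sum_iy^i+\max_iy^i)^+$. Hence $X_s$ is a nonnegative submartingale, with $X_0=0$.

Let $\tau\le t$ be any stopping time of the data. Doob's maximal inequality, followed by Lemma 2 applied given the data, yields

$$\mathbb E\zeta_\tau=\mathbb P\Big(\max_{s\le\tau}X_s>\tfrac12\Big)\le2\,\mathbb EX_\tau\le5\,\mathbb E\varepsilon_\tau.$$

By Markov's inequality,

$$\mathbb P(\zeta_\tau>\tfrac12)\le10\,\mathbb E\varepsilon_\tau.\tag{4}$$

If $\zeta_t\le\frac12$, Lemma 5 gives $\varepsilon_s=\langle\pi_s,f_s\rangle\le40e_s$ for every $s\le t$. So (4) with $\tau=t$ proves (iii).

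For (ii), let $\tau$ be the first $s\le t$ with $\zeta_s>\frac12$, and let $\tau=t$ if there is none. Then $\zeta_{\tau-1}\le\frac12$ for all data, and Lemma 5 gives $\langle\pi_t,f_\tau\rangle\le40e_t$. The conditional law of $\theta^c$ is $\pi_t$ given the data up to $t$, and $\pi_\tau$ given the data up to $\tau$. Therefore

$$\mathbb E\varepsilon_\tau=\mathbb E\langle\pi_\tau,f_\tau\rangle=\mathbb Ef_\tau(\theta^c)=\mathbb E\langle\pi_t,f_\tau\rangle\le40\,\mathbb Ee_t.$$

Finally, $\varepsilon_t\le1$, and $\tau<t$ implies $\zeta_\tau>\frac12$. By (4),

$$\mathbb E\varepsilon_t\le\mathbb E\varepsilon_\tau+\mathbb P(\tau<t)\le11\,\mathbb E\varepsilon_\tau\le440\,\mathbb Ee_t.\qquad\square$$

The first corollary identifies the sample numbers that are needed for convergence. It involves only the posterior densities at the true parameter.

**Corollary 2** Let Assumption 1 hold, and put $\omega_t=\mathbb E\min\{1,W_t(\theta^c)\}$. Then

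$$\omega_t/440\le\mathbb Ee_t\le5\sqrt{\omega_t}.$$

Hence, along any sequence of models, times and sample numbers, $\mathbb Ee_t\to0$ if and only if $W_t(\theta^c)\to0$ in probability.

*Proof.* Since $\varepsilon_t\le1$, we have $\varepsilon_tf_t\le\min\{1,W_t\}\le f_t$. Integrating against $\pi_t$ and averaging over the data gives $\mathbb E\varepsilon_t^2\le\omega_t\le\mathbb E\varepsilon_t$. Apply Theorem 1(ii). □

The second corollary shows that the accumulation of error occurs in every model.

**Corollary 3** Let Assumption 1 hold, and put $\Lambda=\sum_{s=0}^t1/M_s$. Then $\mathbb Ee_t\ge\frac1{880}\min\{1,\sqrt\Lambda\}$. In particular, if $M_s\equiv M$, then $\mathbb Ee_t\ge1/880$ for all $t\ge M-1$.

*Proof.* Convexity of $y\mapsto1/y$ gives $1/W_t\le\Lambda^{-2}\sum_s\rho_s/(M_s\rho_t)$, so $\langle\pi_t,1/W_t\rangle\le1/\Lambda$. Since $f_t\ge(1+\varepsilon_t/W_t)^{-1}$, Jensen's inequality and (1) give $\varepsilon_t\ge(1+\varepsilon_t/\Lambda)^{-1}$. Thus $\varepsilon_t\ge\frac12$ or $\varepsilon_t^2\ge\Lambda/2$. Apply Theorem 1(ii). □

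The upper bound carries over to the performance measure and to the endpoints of the credible interval. Let $\sigma(\theta)$ be the standard deviation of one simulation output. Let $G_{t,N}$ be the c.d.f. of an average of $N$ outputs at $\theta\sim\pi_t$, and put $\eta=\sup_y|G_{t,N}(y)-G_t(y)|$. The number $\eta$ reflects simulation noise and does not depend on the sample numbers.

**Theorem 4** Under Assumption 1(i), for every data sequence and every bounded Lipschitz $\varphi$,

$$E|\langle\tilde g_t-g_t,\varphi\rangle|\le5\varepsilon_t\|\varphi\|+\operatorname{Lip}(\varphi)\frac{\langle\pi_t,\sigma\rangle}{\sqrt N}.$$

If $G_t$ is continuous and $\hat q$ is the $\alpha$-quantile of $\tilde g_t$, then for $z>0$,

$$P\big(|G_t(\hat q)-\alpha|>z+\eta\big)\le5\varepsilon_t/z.$$

*Proof.* Regard the pairs $(\theta^i,\hat H^i)$ as the samples. This leaves $W_t$ and $\varepsilon_t$ unchanged, and the second coordinate of the target at stage $t$ has c.d.f. $G_{t,N}$. Theorem 1(i) gives

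$$E\Big|\langle\tilde g_t,\varphi\rangle-\int\varphi\,dG_{t,N}\Big|\le5\varepsilon_t\|\varphi\|\tag{5}$$

for all bounded Borel $\varphi$. The first claim follows, because an average of $N$ outputs has mean absolute error at most $\sigma(\theta)/\sqrt N$.

Let $\tilde G_t$ be the c.d.f. of $\tilde g_t$. Taking $\varphi=1_{(-\infty,y]}-\frac12$ in (5) gives $E|\tilde G_t(y)-G_{t,N}(y)|\le\frac52\varepsilon_t$. The event $G_t(\hat q)>\alpha+z+\eta$ is empty unless some $y$ satisfies $G_t(y)=\alpha+z+\eta$. In that case it implies $\hat q>y$, and hence $\tilde G_t(y)<\alpha\le G_{t,N}(y)-z$. Its probability is therefore at most $5\varepsilon_t/(2z)$. The other tail is bounded in the same way. □

**Remark 1:** The constant of Zhou and Liu is $c_t=\sum_{s=0}^t\prod_{u=s}^{t-1}\gamma_u$, where $\gamma_u=2\|l_u\|/\langle\pi_u,l_u\rangle$. When $M_s\equiv M$, we have $W_t\le c_t/M$, and so

$$\varepsilon_t\le\langle\pi_t,W_t\rangle^{1/2}\le\sqrt{c_t/M}.$$

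Even this crude estimate replaces $c_t$ by $5\sqrt{c_t}$. The middle expression corresponds to the asymptotic variance of Chopin (2004). It can be infinite under Assumption 1, whereas $\varepsilon_t\to0$ as $M\to\infty$ at every fixed $t$.

**Remark 2:** In the lower bounds, the only property used of the estimate at the final stage is that it is a probability measure carried by the survivors. No other way of weighting the surviving samples can improve the order of the mean error.

### 2.3 Cost of Restarting

We now take $M_t\equiv M$ and allow restarts. After the resampling step at any stage $t$, a rule may replace the samples by $M$ fresh draws from $\pi_t$. The decision may depend on the data and on everything the algorithm has generated so far. This includes the variance test of Zhou and Liu.

Let $r_t$ be the probability of a restart at stage $t$, with $r_0=1$, and let $e_t$ be the error after the decision. The long-run error and the long-run number of simulated parameter values per stage are

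$$\bar e\triangleq\limsup_{T\to\infty}\frac1T\sum_{t<T}e_t,\qquad\bar c\triangleq\liminf_{T\to\infty}\frac MT\sum_{t<T}r_t.$$

The naive method restarts at every stage and achieves $\bar c\,\bar e^{\,2}\le1$. The following theorem shows that no rule improves this by more than an absolute constant. Its proof uses the classical count of ancestral lines (Kingman 1982). Put $\Delta_t\triangleq\langle\pi_0,|\rho_{t+1}-\rho_t|\rangle$.

**Theorem 5** Let Assumption 1 hold, and fix a data sequence with $T^{-1}\sum_{t<T}\Delta_t\to0$. For every $M$ and every restarting rule with $\bar e\le\frac14$,

$$\bar c\,\bar e^{\,2}\ge1/672.$$

*Proof.* Let $K_t$ be the number of distinct sample values at stage $t$. Lemma 4 gives $\sqrt3\,e_t\ge EK_t^{-1/2}\ge M^{-1/2}$. Put $n=\lfloor1/(12\bar e^{\,2})\rfloor$, so that $1\le n\le M$ and $n\ge1/(24\bar e^{\,2})$. Since $P(K_t\le n)\le\sqrt{3n}\,e_t$,

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}P(K_t>n)\ge\frac12.\tag{6}$$

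For each $u$, generate an independent run that starts from $\pi_u$ at stage $u$ and is never restarted. Let $D_u$ be the expected number of stages at which this run has more than $n$ survivors. A restart at $u$ switches to this run, and the decision to switch is independent of it. Hence

$$\sum_{t<T}P(K_t>n)\le\sum_{u<T}r_uD_u.\tag{7}$$

Let $D$ be the value of $D_u$ when all likelihoods are constant. We claim that $T^{-1}\sum_{u<T}|D_u-D|\to0$. Each resampling step leaves a single survivor with probability at least $M^{-M}$. So the contribution to $D_u$ from stages after $u+k$ tends to zero as $k\to\infty$, uniformly in $u$.

For fixed $k$, the conditional law of the first $k$ resampling steps is a continuous function of the ratios $\rho_{u+j}(\theta^i)/\rho_u(\theta^i)$, $j\le k$. When all these ratios equal one, it is the law for constant likelihoods. Each ratio differs from one by at most $\Delta_u+\cdots+\Delta_{u+k-1}$ in mean. The claim now follows from the hypothesis on $\Delta$. With (6) and (7), it gives $\bar c\ge M/(2D)$.

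It remains to bound $D$. For constant likelihoods, trace the samples backward. The number of survivors after $k$ steps has the law of $A_k$, where $A_0=M$ and $A_{k+1}$ is the number of distinct values among $A_k$ uniform draws from $M$ objects. For $a\le M$, the Bonferroni inequalities give

$$E[A_{k+1}|A_k=a]\le a-\binom a2\frac1M+\binom a3\frac1{M^2}\le a-\frac{a(a-1)}{3M}.$$

So $b_k=EA_k-1$ satisfies $b_{k+1}\le b_k-b_k^2/(3M)$, and thus $b_k\le3M/k$, from any initial state. For $k=\lceil6M/n\rceil$ this gives $P(A_k>n)\le\frac12$. The chain is nonincreasing, so the Markov property yields $D\le2k\le14M/n$. Therefore $\bar c\ge n/28\ge1/(672\bar e^{\,2})$. □

**Remark 3:** For a fixed $\theta^c$, the hypothesis on $\Delta_t$ holds almost surely whenever the posterior is consistent, in the sense that

$$a_t\triangleq\int\|p(\cdot|\theta)-p(\cdot|\theta^c)\|_1\,\pi_t(d\theta)\to0\quad\text{almost surely}.$$

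Indeed, $\Delta_t\le2$, and its mean under the predictive density $m_t$ is at most $2a_t$. Since $\|m_t-p(\cdot|\theta^c)\|_1\le a_t$, its true conditional mean is at most $4a_t$. The strong law for bounded martingale differences gives the claim.

## 3 ANALYTICAL EXAMPLES

We take $M_s\equiv M$ and no restarts. With $J_t\triangleq\log\rho_t(\theta^c)$, Corollary 2 says that the mean error vanishes exactly when $M$ is of larger order, in probability, than

$$MW_t(\theta^c)=e^{J_t}\sum_{s=0}^te^{-J_s}.\tag{8}$$

**Example 1** Suppose that $J_t/\log t\to\kappa$ almost surely, for a constant $\kappa\ge0$. Then (8) equals $t^{\max\{1,\kappa\}+o(1)}$. For a run of length $t$ with $M=\lceil t^a\rceil$, the mean error tends to zero if $a>\max\{1,\kappa\}$. It stays bounded away from zero if $a<\max\{1,\kappa\}$.

In the M/M/1 queue studied by Zhou and Liu, the arrival rate has a Gamma prior, say with shape $a_0$ and rate $b_0$. Put $k=a_0+t$ and $y=\theta^c(b_0+\xi_1+\cdots+\xi_t)$. The posterior density at $\theta^c$ is $y^ke^{-y}/(\theta^c\Gamma(k))$. Stirling's formula and the law of the iterated logarithm give, almost surely,

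$$J_t=\tfrac12\log k-k\Big(\frac yk-1-\log\frac yk\Big)+O(1)=\tfrac12\log t+O(\log\log t).$$

The critical sample number is therefore $t^{1+o(1)}$, while the bound $c_t/\sqrt M$ is informative only when $M$ is at least of order $4^t$.

**Example 2** Because the constants in Theorem 1 are absolute, the dimension may grow. Let the data be $N(\theta,\mathrm{Id})$ in $\mathbb R^d$, and let $\pi_0=N(0,\mathrm{Id}/n)$, which represents $n$ historical observations. Put

$$I_t=\tfrac d2\log(1+t/n),\qquad m=\lceil n/d\rceil.$$

Consider any sequence of $(d,n,t)$ with $t\le n$ and $I_t\to\infty$, and fix $\delta>0$. We show that the mean error tends to zero if $M\ge me^{(1+\delta)I_t}$, and stays bounded away from zero if $M\le me^{(1-\delta)I_t}$.

Let $B_s$ be $\sqrt{n+s}$ times the difference between $\theta^c$ and the posterior mean at stage $s$. Then $J_s=I_s+\frac12(|B_0|^2-|B_s|^2)$. The vectors $B_0$ and $B_s$ are standard normal, with coordinatewise correlation $\sqrt{n/(n+s)}$. Hence $J_s-I_s$ is distributed as $r$ times the inner product of two independent standard normal vectors, where $r^2=s/(n+s)$. It follows that

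$$\operatorname{Var}J_s=dr^2\le2I_s,\qquad\mathbb Ee^{-J_s/2}=(1-r^2)^{d/4}(1-r^2/4)^{-d/2}\le e^{-I_s/4}.$$

Let $\Sigma=\sum_{s\le t}e^{-J_s}$, and split this sum into blocks of length $m$. The sequence $e^{-J_s}$ is a martingale given $\theta^c$, and $I_{jm}\ge j/4$ when $jm\le n$. Subadditivity of the square root and Jensen's inequality give

$$\mathbb E\sqrt\Sigma\le\sqrt m\sum_{jm\le t}\mathbb Ee^{-J_{jm}/2}\le\sqrt m\sum_{j\ge0}e^{-j/16}.$$

In the other direction, eventually $t\ge m$, and then $\Sigma\ge m\exp(-m^{-1}\sum_{s<m}J_s)$. For $s<m$ we have $I_s\le\frac12$, so $\mathbb E|J_s|\le\frac32$. Thus $\log\Sigma=\log m+O_{\mathbb P}(1)$. The logarithm of (8) is therefore $I_t+\log m+O_{\mathbb P}(\sqrt{I_t})$, which proves the claim.

**Example 3** The lower bound in Theorem 1 cannot hold for every sequence of likelihoods. Take a set $B$ with $\pi_0(B)=\delta$, and let $l_0\propto1+\delta^{-2}1_B$ and $l_1\propto1/l_0$, so that $\pi_2=\pi_0$. Outside $B$ we have $W_2\ge1/(M\delta)$, so $\varepsilon_2\to1$ as $\delta\to0$. But with probability at least $1-M\delta$, no sample lies in $B$, and the likelihoods then have no effect. Hence $\limsup_{\delta\to0}e_2\le\sqrt{3/M}$. Some averaging, as in (ii), or some exceptional set, as in (iii), is therefore necessary.

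## 4 CONCLUSIONS

We have replaced the exponential error bound for online importance sampling and resampling by the quantity $\varepsilon_t$. It bounds the error for all data, and it matches the mean error within absolute constants in every model with a positive likelihood and a nonatomic prior. This identifies the required sample number and shows that error always accumulates. Restarts control the accumulation only at a long-run cost of the same order as fresh simulation. Since $W_t$ decreases whenever a resampling step is skipped, the results favor keeping the weights between restarts. Our proofs use multinomial resampling, and we leave open the corresponding characterization for stratified and systematic resampling.

## REFERENCES

Agresti, A. 1975. "On the Extinction Times of Varying and Random Environment Branching Processes". *Journal of Applied Probability* 12(1):39–46.

Block, A., and A. Shetty. 2026. "Partition Function Estimation under Bounded f-Divergence". arXiv:2602.23535.

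Cérou, F., P. Del Moral, and A. Guyader. 2011. "A Nonasymptotic Theorem for Unnormalized Feynman–Kac Particle Models". *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 47(3):629–649.

Chan, H. P., and T. L. Lai. 2013. "A General Theory of Particle Filters in Hidden Markov Models and Some Applications". *Annals of Statistics* 41(6):2877–2904.

Chatterjee, S., and P. Diaconis. 2018. "The Sample Size Required in Importance Sampling". *Annals of Applied Probability* 28(2):1099–1135.

Chick, S. E. 2001. "Input Distribution Selection for Simulation Experiments: Accounting for Input Uncertainty". *Operations Research* 49(5):744–758.

Chopin, N. 2004. "Central Limit Theorem for Sequential Monte Carlo Methods and Its Application to Bayesian Inference". *Annals of Statistics* 32(6):2385–2411.

Crisan, D., and A. Doucet. 2002. "A Survey of Convergence Results on Particle Filtering Methods for Practitioners". *IEEE Transactions on Signal Processing* 50(3):736–746.

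Del Moral, P. 2004. *Feynman–Kac Formulae: Genealogical and Interacting Particle Systems with Applications*. New York: Springer.

Del Moral, P., and M. Gerber. 2026. "A Perturbation Theory for Feynman–Kac Models and Their Particle Interpretations". arXiv:2610.21587.

González, F., V. Elvira, and J. Míguez. 2026. "Importance Sampling for Bayesian Inference: Polynomial Dimension-Dependent Error Bounds". arXiv:2604.02094.

Kersting, G. 2020. "A Unifying Approach to Branching Processes in a Varying Environment". *Journal of Applied Probability* 57(1):196–220.

Kingman, J. F. C. 1982. "On the Genealogy of Large Populations". *Journal of Applied Probability* 19A:27–43.

Klass, M. J. 1980. "Precision Bounds for the Relative Error in the Approximation of $E|S_n|$ and Extensions". *Annals of Probability* 8(2):350–367.

Lee, A., and N. Whiteley. 2018. "Variance Estimation in the Particle Filter". *Biometrika* 105(3):609–625.

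Liu, T., and E. Zhou. 2019. "Online Quantification of Input Model Uncertainty by Two-Layer Importance Sampling". arXiv:1912.11172.

Xie, W., B. L. Nelson, and R. R. Barton. 2014. "A Bayesian Framework for Quantifying Uncertainty in Stochastic Simulation". *Operations Research* 62(6):1439–1452.

Zhou, E., and T. Liu. 2018. "Online Quantification of Input Uncertainty for Parametric Models". In *Proceedings of the 2018 Winter Simulation Conference*, edited by M. Rabe et al. Piscataway, New Jersey: IEEE.
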